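\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,float}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\logit}{logit}

\title{Exact Worst-Case Coverage of Conformal ROC Bands:\\ A Return-Time Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal band for the ROC curve is formed by giving each test subject an interval for its true class probability and counting the endpoints above a threshold. We ask how often such a band contains the oracle curve at a randomly chosen jump point, when the distribution of the classifier's scores in the test set is unrestricted. If the true probability is stochastically increasing in the score, the worst-case coverage of each edge of the band is exactly the reciprocal of the largest mean return time of a Markov chain. If the logit residuals are independent of the scores, this is the probability that a customer in a single-server queue does not wait. For the upper edge it equals $\exp\{-\sum_n n^{-1}P(\bar R_n>b)\}$, where $b$ is the upper offset of the intervals and $\bar R_n$ is a mean of $n$ residuals. The guarantees hold for every test size and are proved by a parking argument. It follows that the usual residual quantile is never quite wide enough, that it loses little for log-concave residuals, and that at small levels it inflates the error by the factor $\zeta(\gamma)$ for tail index $\gamma$. Calibrating on the largest running mean of the residuals restores the nominal level, with offsets that are optimal for large test sets.
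\end{abstract}

\section{Introduction}
The ROC curve records how the true and false positive rates of a classifier change with its threshold. The best possible curve belongs to the oracle, which scores a subject by the true probability $\pi(x)=P(y=1\mid x)$. \citet{ZYS} proposed a band for the oracle rates based on conformal prediction \citep{Vovk}. Each test subject receives an interval for $\pi(x)$, obtained by adding two quantiles of the calibration residuals to the fitted logit. The band at a threshold runs from the fraction of lower endpoints above the threshold to the fraction of upper endpoints above it. \citet{Wu} use the same counting step for graph classification.

Theorem 3.2 of \citet{ZYS} states that the band inherits the level $1-\alpha$ of the intervals when the threshold is a random jump point of the oracle curve. Its proof uses subadditivity of quantiles, which does not hold in general \citep{Artzner}, and we shall see that the statement needs correction. The difficulty is that one subject whose interval misses badly changes the count at many thresholds. This article asks what the coverage really is. We fix the way the classifier errs, that is, the law of the true logit given the fitted one, and let the fitted scores in the test set be arbitrary. This allows any covariate shift that acts through the score.

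The answer is simplest when the residuals $R_1,R_2,\dots$ are iid and independent of the scores. If the upper endpoints lie $b$ above the fitted logits, the worst-case probability that the upper edge holds is
\begin{equation}\label{eq:intro}
P\Big(\sup_{n\ge1}\frac{R_1+\dots+R_n}{n}\le b\Big)
=\exp\Big\{-\sum_{n\ge1}\frac1n\,P(R_1+\dots+R_n>nb)\Big\}.
\end{equation}
The band never adds two residuals together, yet its coverage is governed by their random walk.

Earlier rigorous work controls the proportion of individual intervals that miss \citep{Gazin,Song}, or predicts functions of a batch of conformity scores \citep{Lee}. Bounding that proportion gives an additive, vertical correction, as in the bounds of \citet{LiE} on the oracle AUC. It does not give the coverage of the band as drawn. In probabilistic terms we study the shift function \citep{Doksum} between a variable $S$ and a perturbation $S+R$. A classical convex-order argument bounds it through the tail mean of $R$ \citep{MN}; this is sharp only when the dependence is unrestricted. The closest result we know under independence is that of \citet{PST}: if $\E R>b$, some independent $S$ makes $S+R$ stochastically larger than $S+b$. That is a case in which (\ref{eq:intro}) vanishes. We determine the largest possible fraction of quantiles at which $S+R$ is ahead for every continuous law of $R$.

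We make three contributions. First, we find the exact worst-case coverage of each edge whenever the oracle logit is stochastically increasing in the score. The formula resembles the recurrence theorem of \citet{Kac}, and the guarantee holds for every test size. Second, for exchangeable residuals we show that the number of missed jump points is stochastically dominated by the number of delayed customers in the queue of \citet{Lindley}. This gives (\ref{eq:intro}) with a finite-sample refinement, and shows when the original band is nearly valid. Third, we give a calibration rule that is valid for independent residuals and cannot be improved for large test sets. The identity between the two sides of (\ref{eq:intro}) is classical \citep{SA,Spitzer}. Our proofs also borrow the idea of a parking scheme from \citet{KW} and predictable sampling from \citet{Kallenberg}.

Section 2 fixes the notation and the assumptions. Section 3 states the results and the algorithm, and Section 4 proves them. Section 5 evaluates the formulas in examples, and Section 6 lists what remains open.

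\section{Preliminaries}
\subsection{Problem setup and notations}
Fix a label $k\in\{0,1\}$ and let $x_1,\dots,x_m$ be the test subjects with that label. The case $k=1$ concerns the true positive rate and $k=0$ the false positive rate. For a fitted classifier $p$, define the score, the oracle logit and the residual by
\[
S_i=\logit p(x_i),\qquad T_i=\logit\pi(x_i),\qquad R_i=T_i-S_i .
\]
Given offsets $b_-\le b_+$, subject $i$ receives the interval $[S_i+b_-,S_i+b_+]$ for $T_i$. At a threshold $t$ on the logit scale, the oracle rate and the two edges of the band are
\[
O(t)=\frac1m\#\{i:T_i\ge t\},\qquad B_\pm(t)=\frac1m\#\{i:S_i+b_\pm>t\}.
\]
Let $I$ be uniform on $\{1,\dots,m\}$ and independent of the data. The error probabilities of the two edges are
\[
e_+=P\{O(T_I)>B_+(T_I)\},\qquad e_-=P\{O(T_I)<B_-(T_I)\},
\]
and the coverage is $1-e_+-e_-$. Except in Theorem~\ref{thm:cal}, we condition on the training and calibration data, so the offsets are constants.

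Write $a=\alpha/2$. \citet{ZYS} take $b_-$ and $b_+$ to be the $a$ and $1-a$ quantiles of the class-$k$ calibration residuals, computed with a consistent estimate $\tilde\pi$ in place of $\pi$.

\subsection{Sorted differences and assumptions}
Sort the scores and the oracle logits separately, and put $D_j=T_{(j)}-S_{(j)}$. Coverage of an individual depends on $R_i$, whereas coverage of the band depends on $D_j$.

\begin{proposition}\label{prop:sort}
(i) If $T_1,\dots,T_m$ are almost surely distinct, then
\[
e_+=\frac1m\sum_{j=1}^mP(D_j\ge b_+),\qquad e_-\le\frac1m\sum_{j=1}^mP(D_j<b_-).
\]
(ii) If the pairs $(S_i,T_i)$ are iid copies of $(S,T)$ and $T$ is atomless, then $\liminf_{m\to\infty}e_\pm\ge P(T\in F_\pm)$, where
\[
F_+=\{t:P(T>t)>P(S+b_+>t)\},\qquad F_-=\{t:P(T>t)<P(S+b_->t)\}.
\]
\end{proposition}

We use two assumptions, of which the second implies the first. Neither restricts the scores, which may be dependent or deterministic.
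\begin{itemize}
\item[(B1)] Given $S_1,\dots,S_m$, the $T_i$ are independent with laws $K(S_i,\cdot)$. Each $K(s,\cdot)$ is atomless, and $K(s,(t,\infty))$ is nondecreasing in $s\in\mathbb R$ for every $t$.
\item[(B2)] The $R_i$ are iid with an atomless law $\nu$ and are independent of $(S_1,\dots,S_m)$.
\end{itemize}
Assumption (B1) says that a higher score indicates a higher true probability. It holds in both classes if $(S,T)$ has a totally positive density of order two, because conditioning on the label multiplies the density by a function of $t$ alone.

The independence in (B2) describes omitted evidence. Suppose $x=(x',x'')$ has blocks that are independent given $y$, and $p(x)=P(y=1\mid x')$. Then $R$ is the log likelihood ratio of $x''$, and it is independent of $S$ in both classes. Reweighting the covariate distribution by a function of the score changes neither $K$ nor $\nu$.

Our examples specify a law $\Lambda$ for $(S,T)$ within one class. Such a law comes from a classification problem whenever $\int e^{-t}d\Lambda<\infty$. Indeed, give $x=(s,t)$ the law proportional to $(1+e^{-t})\,d\Lambda$, and set $\logit p(x)=s$ and $\logit\pi(x)=t$. The law of $x$ given $y=1$ is then $\Lambda$. For the class $y=0$, replace $e^{-t}$ by $e^{t}$.

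\section{Methodology}
\subsection{Stochastically increasing oracle logits}
Under (B1), start a Markov chain at $X_0=s$ and draw $X_n+b_+$ from $K(X_{n-1},\cdot)$. Each step moves to the score whose upper endpoint equals the oracle logit just drawn. Define
\[
\tau_+(s)=\inf\{n\ge1:X_n\le s\},\qquad \Theta_+=\sup_s\E\,\tau_+(s)\in[1,\infty].
\]
Define $\tau_-(s)$ and $\Theta_-$ in the same way, with $b_-$ in place of $b_+$ and $X_n\ge s$ in place of $X_n\le s$.

\begin{theorem}\label{thm:kac}
Assume (B1). For every $m$ and every distribution of the scores,
\[
e_+\le1-1/\Theta_+ .
\]
Conversely, for every kernel $K$ as in (B1) and every $\varepsilon>0$, there is a compactly supported law such that iid scores from it give $\liminf_{m\to\infty}e_+\ge1-1/\Theta_+-\varepsilon$. The same statements hold for $e_-$ and $\Theta_-$.
\end{theorem}

The upper endpoint of a subject with score $s$ holds with probability $P\{\tau_+(s)=1\}$. Thus individual coverage, even conditional on the score, controls only the first step of the chain. Coverage of the band also depends on how long the chain takes to come back after a miss.

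In the upper bound, the supremum over $s$ may be restricted to the possible values of the scores. Offsets that vary between subjects can be handled by treating the endpoint itself as the score and taking $b_+=0$, provided (B1) holds for it.

\subsection{IID residuals}
Under (B2) the chain is a random walk. Extend the residuals to an infinite iid sequence and write
\[
\bar R_n=\frac1n\sum_{i\le n}R_i,\qquad M_n=\max_{l\le n}\bar R_l,\qquad M_\infty=\sup_{l\ge 1}\bar R_l,
\]
\[
\psi_m(b)=\frac1m\sum_{n=1}^mP(M_n>b),\qquad \psi(b)=P(M_\infty>b).
\]
Then $\psi_1(b)=P(R_1>b)$, and $\psi_m(b)$ increases to $\psi(b)$.

\begin{theorem}\label{thm:queue}
(i) Let the scores be any fixed numbers and let $R_1,\dots,R_m$ be exchangeable. For $b\in\mathbb R$, put $W_0=0$ and $W_n=(W_{n-1}+R_n-b)^+$. Then, in the stochastic order,
\[
\#\{j\le m:D_j>b\}\ \le_{\rm st}\ \#\{n\le m:W_n>0\}.
\]
In particular, (B2) implies $e_+\le\psi_m(b_+)$.

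(ii) Under (B2), the supremum of $e_+$ over all test sizes and score distributions is
\begin{equation}\label{eq:spitzer}
1-\frac1{\Theta_+}=\psi(b_+)=1-\exp\Big\{-\sum_{n\ge1}\frac1nP(\bar R_n>b_+)\Big\}.
\end{equation}
Parts (i) and (ii) hold for the lower edge with $(R_i,b_+)$ replaced by $(-R_i,-b_-)$.

(iii) Under (B2), the infimum $c$ of the two-sided coverage over all test sizes and score distributions satisfies
\[
\frac1{\Theta_+}+\frac1{\Theta_-}-1\ \le\ c\ \le\ \frac1{\Theta_++\Theta_--1}.
\]
\end{theorem}

When $b$ and the $R_n$ are positive, $W_n$ is the waiting time in a queue with service times $R_n$ and arrivals spaced $b$ apart. The least favorable scores are distributed like that waiting time.

The bound $\psi_m$ is attained for every $m$ by some residual law. Take $S_i=i$, and let
\begin{equation}\label{eq:two}
\nu=(1-a)\,{\rm Unif}(b-1,b)+a\,{\rm Unif}(b+m,b+m+1).
\end{equation}
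Each of the events $D_j>b$ and $M_j>b$ occurs exactly when one of $R_1,\dots,R_j$ comes from the second component. So with $b_+=b$ we have $e_+=\psi_m(b)=1-m^{-1}\sum_{j\le m}(1-a)^j$.

We can now evaluate the original choice of offset.

\begin{corollary}\label{cor}
Assume (B2), and let $q=\inf\{b:P(R_1>b)\le a\}$. The worst-case error $\psi(q)$ of the upper edge has the following properties.
\begin{itemize}
\item[(i)] $\psi(q)>a$ for every $\nu$.
\item[(ii)] $\psi(q)=1$ if $\E R_1\in[q,\infty]$.
\item[(iii)] If $\nu$ has a log-concave density and $a<1/e$, then $\psi(q)$ is at most the root in $(0,1)$ of $u=a^{1-u}$. Equality holds for the exponential law.
\item[(iv)] If $P(R_1>b)$ is regularly varying with index $-\gamma$, where $\gamma>1$, then $\psi(q)/a\to\zeta(\gamma)=\sum_nn^{-\gamma}$ as $a\to0$.
\end{itemize}
\end{corollary}

Theorem~\ref{thm:queue} also identifies the right quantity to calibrate. If $L$ is uniform on $\{1,\dots,m\}$ and independent of the residuals, then $\psi_m(b)=P(M_L>b)$. We therefore replace the quantile of one residual by a quantile of $M_L$.

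\begin{algorithm}[H]
\caption{ROC band calibrated on running means, for class $k$.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Empirical law $\hat\nu$ of the class-$k$ calibration residuals, test scores $S_1,\dots,S_m$, level $\alpha$.
\STATE Let $R_1^*,\dots,R_m^*$ be iid from $\hat\nu$, and let $L$ be independent and uniform on $\{1,\dots,m\}$.
\STATE Let $b_+$ be the $1-\alpha/2$ quantile of the law of $\max_{l\le L}\bar R_l^*$.
\STATE Let $-b_-$ be the $1-\alpha/2$ quantile of the law of $\max_{l\le L}(-\bar R_l^*)$.
\RETURN The band $[B_-(t),B_+(t)]$, $t\in\mathbb R$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cal}
Assume (B2) for a fixed classifier. Let the calibration data, with $N$ subjects in class $k$, be independent of the test data, and let $e_\pm$ average over both.
\begin{itemize}
\item[(i)] If $\hat\nu\to\nu$ weakly in probability, then for each $m$ Algorithm~\ref{alg} has $e_\pm\le\alpha/2+o(1)$ as $N\to\infty$, uniformly in the scores.
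\item[(ii)] If $\nu$ has a finite mean and $\hat\nu\to\nu$ in probability in the Wasserstein distance $d_1$, the bound is also uniform in $m$.
\item[(iii)] Suppose the calibration residuals are iid from $\nu$. Split them into $B=\lfloor N/m\rfloor$ blocks of length $m$, and compute $M_L$ in each block with an independent $L$. Let $b_+$ be the $\lceil(B+1)(1-\alpha/2)\rceil$-th smallest value, or $\infty$ if there is none, and define $b_-$ symmetrically. Then $e_\pm\le\alpha/2$ for all $N$ and $m$.
\end{itemize}
\end{theorem}

The hypothesis of (i) holds when the true calibration residuals are iid from $\nu$ and $\tilde\pi$ is consistent in the sense assumed by \citet{ZYS}.

The offsets cannot be reduced for large test sets. The population offset $\inf\{b:\psi_m(b)\le a\}$ increases with $m$ to
\[
b^*=\inf\{b:\psi(b)\le a\}.
\]
By (\ref{eq:spitzer}), every $b_+<b^*$ gives $e_+>a$ for some test size and score distribution.

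\subsection{Extension to arbitrary dependence}
If only the marginal law of the residual is known, the correct offset is a tail mean. The validity part of the next result is the classical convex-order bound \citep[cf.][]{MN}. We include it to show how much (B2) saves.

\begin{theorem}\label{thm:es}
Let each $R_i$ have the atomless law $\nu$ with finite mean, let the $T_i$ be almost surely distinct, and let $q$ be as in Corollary~\ref{cor}. Then $b_+=\E(R_1\mid R_1>q)$ gives $e_+\le a$. For any smaller $b_+$ there are iid pairs $(S_i,T_i)$ with residual law $\nu$ and $\liminf_{m\to\infty}e_+>a$. The lower edge is symmetric.
\end{theorem}

\section{Proof of the theorems}
The reflection $(S,T,b_\pm)\mapsto(-S,-T,-b_\mp)$ preserves (B1) and (B2). It negates and reverses the $D_j$, and it exchanges the roles of $F_+$ and $F_-$ up to a countable set. By Proposition~\ref{prop:sort}, it therefore suffices to prove one-sided statements for the upper edge.

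\subsection{Proof of Proposition \ref{prop:sort}}
At $t=T_{(j)}$ we have $mO(t)=m-j+1$. Also, $mB_\pm(t)\ge m-j+1$ if and only if $S_{(j)}+b_\pm>t$. Hence the upper edge fails at $T_{(j)}$ exactly when $D_j\ge b_+$, and the lower edge fails only if $D_j<b_-$. The rank of $T_I$ is uniform given the data, which proves (i).

For (ii), the Glivenko--Cantelli theorem shows that $O$ and $B_\pm$ converge uniformly, almost surely, to the survival functions of $T$ and $S+b_\pm$. On the event $T_1\in F_\pm$, the corresponding edge therefore fails at $T_1$ for all large $m$. By symmetry we may take $I=1$, and Fatou's lemma applies. \qed

\subsection{Proof of Theorem \ref{thm:kac}}
The main idea is to read the test subjects in an adaptive order that exposes the Markov chain.

Fix $s_1\le\dots\le s_m$, a measurable function $\varphi$ and real variables $\xi_1,\dots,\xi_m$, and put $t_i=\varphi(s_i,\xi_i)$. Think of $m$ cars and $m$ parking spaces, both indexed by $1,\dots,m$. At step $n$ we read $\xi_{i_n}$ for one new car $i_n$ and park that car in a free space $j_n$. The steps are grouped into \emph{runs}, and car $i_1=1$ starts the first run.
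\begin{itemize}
\item If some free space $j$ has $s_j<t_{i_n}$, then $j_n$ is the largest such index and the step is a \emph{success}. Otherwise $j_n$ is the smallest free index and the step is a \emph{failure}.
\item If car $j_n$ is still unread, the run continues with $i_{n+1}=j_n$. Otherwise the run ends, and the unread car with the smallest index, if any, starts the next run.
\end{itemize}

\begin{lemma}\label{lem:park}
(a) $\#\{j:t_{(j)}>s_j\}$ is at most the number of successes.

(b) In a run that starts at step $r$, every step except possibly the last is a success. Every successful step $n$ of the run satisfies $t_{i_n}>s_{j_n}\ge s_{i_r}$.

(c) If $(\xi_1,\dots,\xi_m)$ is exchangeable, then $(\xi_{i_1},\dots,\xi_{i_m})$ has the same law.
\end{lemma}

\begin{proof}
(a) Suppose space $j$ is filled by a failure. Its car has $t\le s_j$. Spaces $1,\dots,j-1$ were all filled earlier, while $j$ was free. A car with $t>s_j$ would then have taken a space with index at least $j$, so the cars in those spaces also have $t\le s_j$. Thus $t_{(j)}\le s_j$. Every space with $t_{(j)}>s_j$ is therefore filled by a success.

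(b) Suppose that when the run starts, the free spaces and the unread cars have the same index set $U$. This is true for the first run. We have $i_r=\min U$. When car $i_n$ of the run is about to park, the run has filled the spaces $i_{r+1},\dots,i_n$. So the free spaces are $i_r$ and the indices of the unread cars. The run therefore ends exactly when space $i_r$ is filled, and the two index sets then agree again. Until then $i_r$ is the smallest free index. Hence a failure ends the run, and $s_{j_n}\ge s_{i_r}$ at every step.

(c) The index $i_n$ is a function of the $n-1$ values read so far. For a permutation $\rho$, let $C_\rho\subset\mathbb R^m$ be the set of sequences of readings that produce the order $\rho$. These sets partition $\mathbb R^m$. The actual order is $\rho$ exactly when $\xi_\rho=(\xi_{\rho(1)},\dots,\xi_{\rho(m)})$ lies in $C_\rho$. For bounded measurable $f$,
\[
\E f(\xi_{i_1},\dots,\xi_{i_m})=\sum_\rho\E(f\mathbf 1_{C_\rho})(\xi_\rho)=\sum_\rho\E(f\mathbf 1_{C_\rho})(\xi)=\E f(\xi).\qedhere
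\]
\end{proof}

\emph{Upper bound.} Assume $\Theta_+<\infty$, since otherwise there is nothing to prove. Condition on the scores and label them $s_1\le\dots\le s_m$. Let $\varphi(s,u)+b_+$ be the $u$-quantile of $K(s,\cdot)$. By (B1), $\varphi$ is nondecreasing in $s$, and we may write $T_i-b_+=t_i=\varphi(s_i,\xi_i)$ with iid uniform $\xi_i$. By Lemma~\ref{lem:park}(c), the readings $\eta_n=\xi_{i_n}$ are iid uniform. Extend them to an infinite iid sequence with natural filtration $(\mathcal F_n)$.

Fix $r$ and condition on $\mathcal F_{r-1}$, on the event that a run starts at step $r$. The value $s=s_{i_r}$ is then known. Let $\ell$ be the length of the run, which is a bounded stopping time for $(\mathcal F_{r-1+n})_{n\ge0}$. Let $H$ be the event that the last step of the run is a success. Drive the chain by the same readings:
\[
X_0=s,\qquad X_n=\varphi(X_{n-1},\eta_{r-1+n}),\qquad\tau=\inf\{n\ge1:X_n\le s\}.
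\]
We claim that $X_n\ge t_{i_{r-1+n}}$ for $1\le n\le\ell$. For $n=1$ there is equality. If the claim holds for some $n<\ell$, then step $r-1+n$ is a success that fills space $i_{r+n}$. So $X_n>s_{i_{r+n}}$, and monotonicity of $\varphi$ gives the claim for $n+1$.

By Lemma~\ref{lem:park}(b), it follows that $X_n>s$ at every successful step of the run. Hence $\tau\ge\ell$, and on $H$ we have $\tau>\ell$ and $X_\ell>s$. Under common readings, a chain started above $s$ stays at or above the chain started at $s$. By the strong Markov property, on $H$ the remaining time $\tau-\ell$ therefore has conditional mean at least $\theta=\E\,\tau_+(s)$. Thus
\[
\theta=\E(\tau\mid\mathcal F_{r-1})\ge\E(\ell\mid\mathcal F_{r-1})+\theta\,P(H\mid\mathcal F_{r-1}),
\]
and so $\E(\ell\mid\mathcal F_{r-1})\le\Theta_+P(H^c\mid\mathcal F_{r-1})$.

Multiply by the indicator that a run starts at $r$, take expectations, and sum over $r$. The run lengths add up to $m$, so
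\[
m\le\Theta_+\,\E(\text{number of failures}).
\]
Lemma~\ref{lem:park}(a) gives $\sum_jP(D_j>b_+)\le m(1-1/\Theta_+)$. Since $K$ is atomless, almost surely the $T_i$ are distinct and no $D_j$ equals $b_+$. Proposition~\ref{prop:sort}(i) now gives the bound.

\emph{Sharpness.} Fix $s$ and $\beta\in(0,1)$. Reflect the chain at $s$:
\[
V_0=s,\qquad V_n=\max\{s,\varphi(V_{n-1},\eta_n)\}.
\]
Let $G$ be independent with $P(G=n)=(1-\beta)\beta^n$ for $n\ge0$. Put $S=V_G$ and draw $T$ from $K(S,\cdot)$. Then $\max(s,T-b_+)$ has the law of $V_{G+1}$. Since $V_0=s$ and $P(G=n+1)=\beta P(G=n)$,
\begin{equation}\label{eq:balance}
P(S+b_+>t)=\beta\,P(T>t)\qquad\text{for all }t\ge s+b_+ .
\end{equation}
So $F_+$ contains every $t\ge s+b_+$ with $P(T>t)>0$. As $T$ is atomless,
\[
P(T\in F_+)\ge P(T>s+b_+)\ge1-P(V_G=s).
\]
The visits of $V$ to $s$ form a renewal process with gaps distributed as $\tau_+(s)$. Therefore
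\begin{equation}\label{eq:renew}
P(V_G=s)=\frac{1-\beta}{1-\E\beta^{\tau_+(s)}}=\Big[\sum_{n\ge0}\beta^nP\{\tau_+(s)>n\}\Big]^{-1}\longrightarrow\frac1{\E\,\tau_+(s)}\quad(\beta\uparrow1).
\end{equation}
Choose $s$ and then $\beta$ so that $P(T\in F_+)>1-1/\Theta_+-\varepsilon$.

Finally, condition $S$ on $[-C,C]$. As $C\to\infty$, the laws of $S$ and $T$ converge in total variation, so each point of $F_+$ eventually lies in the new set $F_+$. By Fatou's lemma the last inequality persists for large $C$. Proposition~\ref{prop:sort}(ii) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:queue}}
(i) Use the parking scheme with $\xi_i=R_i$ and $\varphi(s,x)=s+x-b$. Suppose step $n$ is a success in a run that started at step $r$. Then all of the steps $r,\dots,n$ are successes, and $j_l=i_{l+1}$ for $r\le l<n$. Hence
\[
\sum_{l=r}^n(R_{i_l}-b)=\sum_{l=r}^n(t_{i_l}-s_{i_l})>\sum_{l=r}^n(s_{j_l}-s_{i_l})=s_{j_n}-s_{i_r}\ge0 .
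\]
Let $W'$ be the queue driven by $R_{i_1},\dots,R_{i_m}$. Since $W'_n$ is at least the sum on the left, every successful step has $W'_n>0$. By Lemma~\ref{lem:park}(a),
\[
\#\{j:D_j>b\}\le\#\{n:W'_n>0\},
\]
and by Lemma~\ref{lem:park}(c), $W'$ has the law of $W$.

Now $W_n>0$ exactly when $\sum_{l=r}^n(R_l-b)>0$ for some $r\le n$. Reversing the first $n$ residuals gives $P(W_n>0)=P(M_n>b)$. Under (B2), condition on the scores and apply Proposition~\ref{prop:sort}(i) to get $e_+\le\psi_m(b_+)$.

(ii) For any random walk $Z_n$ started at $0$, put $A=\sum_{n\ge1}n^{-1}P(Z_n>0)\in[0,\infty]$. The Sparre Andersen--Spitzer identities \citep[Section XII.7]{Feller} give
\[
P(Z_n\le0\text{ for all }n)=e^{-A},\qquad 1+\sum_{n\ge1}P(Z_1>0,\dots,Z_n>0)=e^{A}.
\]
Take $Z_n=n(\bar R_n-b_+)$. The first probability is $1-\psi(b_+)$. The second expression is $\E\,\tau_+(s)$ for every $s$, because $X_n=s+Z_n$. Now apply Theorem~\ref{thm:kac}.

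(iii) The lower bound follows by adding the two errors. For the upper bound, let
\[
g(t)=(t-b_+)^+-(b_--t)^+,\qquad V_0=0,\qquad V_n=g(V_{n-1}+R_n).
\]
Put $S=V_G$ with $G$ as before, and $T=S+R$ with an independent $R\sim\nu$. Then $g(T)$ has the law of $V_{G+1}$. As in (\ref{eq:balance}),
\[
P(S+b_+>t)=\beta P(T>t)\quad(t\ge b_+),\qquad P(S+b_-\le t)=\beta P(T\le t)\quad(t<b_-).
\]
By Proposition~\ref{prop:sort}(ii), the upper limit of the coverage as $m\to\infty$ is at most
\[
P(b_-\le T\le b_+)=P(V_{G+1}=0)\le P(V_G=0).
\]
As in (\ref{eq:renew}), this tends to $1/\E\tau$ as $\beta\uparrow1$, where $\tau$ is the first return time of $V$ to $0$.

For $n\ge1$, the events $\{\bar R_l>b_+\text{ for all }l\le n\}$ and $\{\bar R_l<b_-\text{ for all }l\le n\}$ are disjoint, and each implies $\tau>n$. Summing over $n$ gives $\E\tau\ge\Theta_++\Theta_--1$. The scores can be made bounded by conditioning, as before. \qed

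\subsection{Proof of Corollary \ref{cor}}
(i) We have $P(R_1>q)=a$, so $P(R_1>q+\varepsilon)>0$ for some $\varepsilon>0$. By the definition of $q$, also $P(q-\varepsilon<R_1\le q)>0$. Hence
\[
\psi(q)\ge a+P(q-\varepsilon<R_1\le q)\,P(R_2>q+\varepsilon)>a.
\]

(ii) A nondegenerate random walk with nonnegative mean is almost surely unbounded above \citep[Section XII.2]{Feller}.

(iii) A log-concave density has a log-concave survival function. So $R_i=h(E_i)$, where the $E_i$ are standard exponential and $h$ is increasing and concave. Here $q=h(v)$ with $v=\log(1/a)>1$. Jensen's inequality gives $\bar R_n\le h(\bar E_n)$, so
\[
\psi(q)\le u:=P(\sup_n\bar E_n>v),
\]
with equality for the exponential law.

The value of $u$ is a standard queueing computation. Let $\kappa\in(0,1)$ solve $e^{-\kappa v}=1-\kappa$. Then $\exp\{\kappa n(\bar E_n-v)\}$ is a martingale that tends to $0$. Stop it when $n(\bar E_n-v)$ first becomes positive. It is at most $1$ before that time, and the overshoot is standard exponential. Hence $1=u/(1-\kappa)$, that is, $u=1-\kappa=a^{1-u}$.

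(iv) Write $\bar F(b)=P(R_1>b)$, and let $b=q\to\infty$. For fixed $n$, regular variation gives $P(\bar R_n>b)\sim n^{1-\gamma}\bar F(b)$ \citep[Section VIII.8]{Feller}. By (\ref{eq:spitzer}) and Fatou's lemma,
\begin{equation}\label{eq:fatou}
\liminf_{b\to\infty}\frac{-\log\{1-\psi(b)\}}{\bar F(b)}\ge\zeta(\gamma).
\end{equation}
For the upper bound we may replace $R_i$ by $R_i^+$. Fix $n$ and $0<\varepsilon<1/n$. If $M_n>b$, then either two of $R_1,\dots,R_n$ exceed $\varepsilon b$, or $R_i>(i-n\varepsilon)b$ for some $i\le n$. Thus
\[
\limsup_{b\to\infty}\frac{P(M_n>b)}{\bar F(b)}\le\sum_{i\le n}(i-n\varepsilon)^{-\gamma}.
\]
The means $\bar R_l$ form a reversed martingale. Doob's inequality and Karamata's theorem give
\[
P\Big(\sup_{l\ge n}\bar R_l>b\Big)\le\frac2b\,\E(\bar R_n-b/2)^+\sim\frac{2^\gamma n^{1-\gamma}}{\gamma-1}\bar F(b).
\]
Letting $\varepsilon\to0$ and then $n\to\infty$ yields $\limsup\psi(b)/\bar F(b)\le\zeta(\gamma)$. In particular $\psi(b)\to0$, so (\ref{eq:fatou}) gives the matching lower bound. \qed

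\subsection{Proof of Theorem \ref{thm:cal}}
Conditioning on the calibration data, Theorem~\ref{thm:queue}(i) gives $e_+\le\E\,\psi_m(b_+)$ for all scores. Let $\hat\psi_m$ be $\psi_m$ computed under $\hat\nu$. Algorithm~\ref{alg} ensures $\hat\psi_m(b_+)\le a$.

(i) The law of $M_L$ depends continuously on the residual law in the weak topology, and it is atomless under $\nu$. By P\'olya's theorem, $\sup_b|\hat\psi_m(b)-\psi_m(b)|\to0$ in probability. Hence $\E\,\psi_m(b_+)\le a+o(1)$.

(ii) Take iid pairs $(R_i,R_i^*)$ from an optimal coupling of $\nu$ and $\hat\nu$. By Doob's inequality, some running mean of $|R_i-R_i^*|$ exceeds $\varepsilon$ with probability at most $d_1(\hat\nu,\nu)/\varepsilon$. So
\[
\psi_m(b_++\varepsilon)\le a+d_1(\hat\nu,\nu)/\varepsilon\qquad\text{for all }m.
\]
It remains to show that the $\psi_m$ are uniformly equicontinuous. Almost surely $\bar R_n\to\E R_1$, and $\bar R_n>\E R_1$ for some $n$. So the supremum $M_\infty$ is attained, and $M_\infty$ is finite and atomless. By P\'olya's theorem the uniformly continuous functions $\psi_m$ converge uniformly to $\psi$, which gives the equicontinuity. Let $N\to\infty$ and then $\varepsilon\to0$.

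(iii) Here $\E\,\psi_m(b_+)$ is the probability that a new copy of $M_L$ exceeds the stated order statistic of $B$ iid copies. By exchangeability it is at most $a$. \qed

\subsection{Proof of Theorem \ref{thm:es}}
Counting the intervals $[S_{(j)}+q,T_{(j)})$ that contain a point $t$ gives
\[
\sum_j(D_j-q)^+=\int\big(\#\{i:T_i>t\}-\#\{i:S_i+q>t\}\big)^+dt\le\sum_i(R_i-q)^+ .
\]
By Proposition~\ref{prop:sort}(i) and Markov's inequality, $e_+\le\E(R_1-q)^+/(b_+-q)=a$.

Now let $b_+$ be smaller. Choose $a'>a$ such that the law $\nu'$ of $R$, conditioned on its upper tail of mass $a'$, has mean above $b_+$. Under $\nu'$ we have $\Theta_+=\infty$, by (\ref{eq:spitzer}) and the strong law. Let $P'$ be the law of $(S,T)$ constructed for (\ref{eq:balance}), with $s=0$ and independent residuals from $\nu'$.

With probability $a'$, draw $(S,T)$ from $P'$. Otherwise set $S=0$ and draw $R$ from the rest of $\nu$. The residual law is $\nu$, and for $t\ge b_+$,
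\[
P(S+b_+>t)=a'\beta P'(T>t),\qquad P(T>t)\ge a'P'(T>t).
\]
Hence $P(T\in F_+)\ge a'P'(T>b_+)$, which tends to $a'>a$ as $\beta\uparrow1$ by (\ref{eq:renew}). Apply Proposition~\ref{prop:sort}(ii). \qed

\section{Numerical studies}
The values in this section are evaluations of the formulas above, not simulations. We take $\alpha=0.05$, so the target error of each edge is $a=0.025$.

\subsection{Study 1: light-tailed residuals}
For standard normal residuals and $b_+=q\approx1.96$, the series in (\ref{eq:spitzer}) is
\[
\sum_{n\ge1}\frac{\Phi(-q\sqrt n)}{n}=0.025+0.001394+0.000114+0.000011+\cdots\approx0.02652 .
\]
For standard exponential residuals, Corollary~\ref{cor}(iii) gives the error, and $b^*=\log(1/a)/(1-a)$. Table~\ref{tab} compares the three offsets.

\begin{table}[H]
\centering
\caption{Worst-case error of the original upper edge, and the corrected offsets.}\label{tab}
\begin{tabular}{l|c|ccc}
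\hline\hline
Residual law&$\psi(q)$&Quantile $q$&Running mean $b^*$&Tail mean\\
\hline
Standard normal&0.0262&1.96&1.98&2.34\\
Standard exponential&0.0277&3.69&3.78&4.69\\
\hline\hline
\end{tabular}
\end{table}

By Theorem~\ref{thm:queue}(iii), the worst-case two-sided coverage with normal residuals lies between $0.9476$ and $0.9490$. The upper bound stays below $0.95$ for slightly wider offsets, and it is approached with bounded iid scores. So the shortfall occurs in an actual classification problem and persists when the quantiles are consistently estimated. Theorem 3.2 of \citet{ZYS} is therefore not exact even for normal residuals.

The shortfall is small, however. Under (B2), for every log-concave residual law, every test size and every score distribution, the original population offsets give coverage at least $1-2(0.0277)>0.944$.

\subsection{Study 2: rare large residuals}
For tail indices $\gamma=3$, $2$ and $1.5$, the error is inflated as $\alpha\to0$ by the factors $1.20$, $1.64$ and $2.61$. For the law (\ref{eq:two}) with $m=100$, each upper endpoint misses with probability $0.025$, while the upper edge of the band misses with probability $0.64$.

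\section{Conclusion}
We have determined how much coverage survives when intervals for individual class probabilities are turned into an ROC band by counting. For each edge, the worst case is the reciprocal of a largest mean return time. With independent residuals it is a classical random walk probability, and calibrating on running means restores the nominal level.

The guarantee concerns a random jump point, as in the original proposal, and is not simultaneous over thresholds. Three questions remain open. The two-sided worst case is only bracketed by Theorem~\ref{thm:queue}(iii). For a given residual law and a given finite $m$, we know $\psi_m$ only as an upper bound. Finally, a calibration rule that attains the bound under (B1) alone would require estimating the return times.

\begin{thebibliography}{99}
\bibitem[Artzner et~al.(1999)]{Artzner} Artzner, P., Delbaen, F., Eber, J.-M. and Heath, D. (1999). Coherent measures of risk. \emph{Math. Finance} 9, 203--228.
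\bibitem[Doksum(1974)]{Doksum} Doksum, K. (1974). Empirical probability plots and statistical inference for nonlinear models in the two-sample case. \emph{Ann. Statist.} 2, 267--277.
\bibitem[Feller(1971)]{Feller} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\bibitem[Gazin et~al.(2024)]{Gazin} Gazin, U., Blanchard, G. and Roquain, E. (2024). Transductive conformal inference with adaptive scores. \emph{AISTATS}.
\bibitem[Kac(1947)]{Kac} Kac, M. (1947). On the notion of recurrence in discrete stochastic processes. \emph{Bull. Amer. Math. Soc.} 53, 1002--1010.
\bibitem[Kallenberg(1988)]{Kallenberg} Kallenberg, O. (1988). Spreading and predictable sampling in exchangeable sequences and processes. \emph{Ann. Probab.} 16, 508--534.
\bibitem[Konheim and Weiss(1966)]{KW} Konheim, A. G. and Weiss, B. (1966). An occupancy discipline and applications. \emph{SIAM J. Appl. Math.} 14, 1266--1274.
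\bibitem[Lee et~al.(2024)]{Lee} Lee, Y., Tchetgen Tchetgen, E. and Dobriban, E. (2024). Batch predictive inference. arXiv:2409.13990.
\bibitem[Li and Engelhard(2026)]{LiE} Li, Y. and Engelhard, M. M. (2026). Extending ROC analysis to uncertainty-aware risk prediction with an interval-based AUC (iAUC). arXiv:2602.04775.
\bibitem[Lindley(1952)]{Lindley} Lindley, D. V. (1952). The theory of queues with a single server. \emph{Proc. Cambridge Philos. Soc.} 48, 277--289.
\bibitem[Meilijson and N\'adas(1979)]{MN} Meilijson, I. and N\'adas, A. (1979). Convex majorization with an application to the length of critical paths. \emph{J. Appl. Probab.} 16, 671--677.
\bibitem[Pomatto et~al.(2020)]{PST} Pomatto, L., Strack, P. and Tamuz, O. (2020). Stochastic dominance under independent noise. \emph{J. Polit. Econ.} 128, 1877--1900.
\bibitem[Song et~al.(2026)]{Song} Song, Z., Jin, Y. and Cand\`es, E. J. (2026). Everywhere valid bounds on false discovery proportions in conformal inference. arXiv:2605.20726.
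\bibitem[Sparre Andersen(1954)]{SA} Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. \emph{Math. Scand.} 2, 195--223.
\bibitem[Spitzer(1956)]{Spitzer} Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82, 323--339.
\bibitem[Vovk et~al.(2005)]{Vovk} Vovk, V., Gammerman, A. and Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer.
\bibitem[Wu et~al.(2024)]{Wu} Wu, Y., Yang, B., Chen, E., Chen, Y. and Zheng, Z. (2024). Conditional prediction ROC bands for graph classification. arXiv:2410.15239.
\bibitem[Zheng et~al.(2024)]{ZYS} Zheng, Z., Yang, B. and Song, P. (2024). Quantifying uncertainty in classification performance: ROC confidence bands using conformal prediction. arXiv:2405.12953.
\end{thebibliography}

\end{document}
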